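# A HYBRID GRADIENT PROJECTION METHOD WITH FAULTY EVALUATIONS FOR THE PSEUDOMONOTONE VARIATIONAL INEQUALITY AND FIXED POINT PROBLEM IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a shrinking projection method, one wrong operator value can cut off the solution permanently. We construct a randomized hybrid method that tolerates arbitrary wrong values at an unknown set of evaluations of upper density below $1/2$. The decision to falsify an evaluation may depend on the whole past, but not on the random point chosen for that evaluation. The other evaluations may have errors bounded by a known null sequence. Almost surely, the method converges strongly to the generalized projection of the starting point onto the common solution set, assumed nonempty, of a continuous pseudomonotone variational inequality and the fixed point problem of a relatively weak nonexpansive mapping. The space is reflexive, and both it and its dual are strictly convex and have the Kadec–Klee property. The threshold $1/2$ is sharp. In 2-uniformly convex spaces, for a Lipschitz cost mapping, a small step size and exact non-faulty values, the residual after $N$ evaluations is $O(N^{-1/2}\log^2N)$ with high probability. With a positive proportion of faults, no deterministic method can guarantee a better order than $(\log N)^{-1/2}$.

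**Keywords:** Hybrid gradient projection method, pseudomonotone mapping, relatively weak nonexpansive mapping, faulty evaluations, strong convergence.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a smooth real Banach space $E$, and let $F:C\to E^*$. We write $VI(C,F)$ for the set of points $x^*\in C$ with

$$\langle y-x^*,Fx^*\rangle\ge 0\qquad\forall y\in C.\tag{1.1}$$

The mapping $F$ is *pseudomonotone* if $\langle x-y,Fy\rangle\ge0$ implies $\langle x-y,Fx\rangle\ge0$ for $x,y\in C$. Let $J$ be the normalized duality mapping and put

$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2.$$

A mapping $S:C\to C$ with nonempty fixed point set $Fix(S)$ is *relatively weak nonexpansive* if two conditions hold. First, $\phi(p,Sx)\le\phi(p,x)$ for $p\in Fix(S)$ and $x\in C$. Second, $x_n\to p$ and $x_n-Sx_n\to0$ imply $p\in Fix(S)$. We look for the generalized projection $\Pi_\Omega x_0$ of a given point $x_0\in C$ onto $\Omega=VI(C,F)\cap Fix(S)$.

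Building on Nakajo [2], Do Duy Thanh, Dang Minh An and Pham Thi Gam [1] studied the following shrinking projection scheme, with $C_0=C$:

$$\begin{cases}y_n=\Pi_CJ^{-1}(Jx_n-\lambda_nFx_n),\\ C_{n+1}=\{w\in C_n:\phi(w,Sy_n)\le\phi(w,x_n)-\phi(y_n,x_n)-2\lambda_n\langle y_n-w,Fx_n-Fy_n\rangle\},\\ x_{n+1}=\Pi_{C_{n+1}}x_0.\end{cases}\tag{1.2}$$

They proved that $x_n\to\Pi_\Omega x_0$ under the following hypotheses: $E$ is uniformly smooth and 2-uniformly convex with constant $c_1$, $F$ is pseudomonotone and $L$-Lipschitz, $S$ is relatively weak nonexpansive, $\Omega\ne\emptyset$, and $0<\inf\lambda_n\le\sup\lambda_n<c_1/(2L)$.

The shrinking projection technique is due to Takahashi, Takeuchi and Kubota [3]. Bauschke, Chen and Wang [4] used it without demiclosedness. In Hilbert spaces, the monotonicity and Lipschitz hypotheses have been relaxed in [5, 6], among other papers. These results use exact operator values. Reich and Sabach [7] allow computational errors that tend to zero in reflexive spaces. Large errors are a different matter: the sets in (1.2) decrease, so a half-space that wrongly removes $\Omega$ is never withdrawn.

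Large errors have been studied under stronger structure. Stoyanov and Webster [8] treat contractive iterations with random hardware faults. Byzantine-tolerant methods for finite-dimensional variational inequalities [9] rely on an honest majority of workers at each iteration. In the present paper there is one source of values, which may be wrong during arbitrarily long intervals. We know of no earlier strong convergence theorem for our problem in this situation.

Our results are the following.

- Theorem 3.1 gives the conclusion of [1], almost surely, when the faulty evaluations have upper density below $1/2$, under the evaluation model (A4)–(A5) below. It needs no Lipschitz continuity, uniform convexity, uniform smoothness or upper bound on the step size.
- Theorem 3.2 bounds the residual by $O(N^{-1/2}\log^2N)$ with high probability, under the hypotheses of [1] on $E$, $F$ and $S$, for a step size below $c_1/L$ and exact non-faulty values.
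- Theorem 3.3 shows that the threshold $1/2$ and the knowledge of a bound for the small errors are both necessary. It also shows that deterministic methods are exponentially slower in the worst case.

The method keeps all its evaluation points and returns to them at random, with probability inversely proportional to their age. In a positive proportion of the rounds, all stored values are then accurate simultaneously. The method does not know which rounds these are, but the other rounds do no lasting harm, because a correct half-space is valid however its base point was found.

Several ingredients are borrowed. The majority rule is a weighted form of the median device of Nemirovski and Yudin [10]. The count of favourable rounds is the argument of Pliss's lemma [11]. Decoding at times when every final segment of the history has few errors is an idea from interactive coding [12]. Repetition and the threshold $1/2$ are familiar from searching with lies [13]. The reuse of an earlier value of $F$ follows Popov [14].

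## 2. Preliminaries

A Banach space has the *Kadec–Klee property* if $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$. In this section $E$ is reflexive, and both $E$ and $E^*$ are strictly convex and have the Kadec–Klee property. Every uniformly convex and uniformly smooth space is of this kind. Such a space is smooth, and $J:E\to E^*$ is a strictly monotone homeomorphism for the norm topologies (see [15]).

Directly from the definition, $\phi(x,y)\ge(\|x\|-\|y\|)^2$ and

$$\phi(w,y)+\phi(y,u)-\phi(w,u)=2\langle w-y,Ju-Jy\rangle.\tag{2.1}$$

If $E$ is also 2-uniformly convex, there is $c_1>0$ (see [2]) with

$$\phi(x,y)\ge c_1\|x-y\|^2\qquad\forall x,y\in E.\tag{2.2}$$

For a nonempty closed convex set $K$, the generalized projection $\Pi_Kx$ is the unique minimizer of $\phi(\cdot,x)$ on $K$. Thus $\Pi_KJ^{-1}\theta$ minimizes $\|w\|^2-2\langle w,\theta\rangle$ over $w\in K$.

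**Lemma 2.1.** (See [16].) *A point $y\in K$ equals $\Pi_KJ^{-1}\theta$ if and only if $\langle w-y,\theta-Jy\rangle\le0$ for all $w\in K$. Moreover,*

$$\phi(w,\Pi_Kx)+\phi(\Pi_Kx,x)\le\phi(w,x)\qquad\forall w\in K,\ x\in E.$$

The next two lemmas are standard. We include their short proofs.

**Lemma 2.2.** *Let $K,K_n$ be nonempty closed convex sets and let $\theta_n\to\theta$ in $E^*$. Put $p=\Pi_KJ^{-1}\theta$ and $p_n=\Pi_{K_n}J^{-1}\theta_n$. If $p\in K_n$ for all large $n$ and every weak subsequential limit of $\{p_n\}$ lies in $K$, then $p_n\to p$.*

*Proof.* For large $n$,

$$\|p_n\|^2-2\langle p_n,\theta_n\rangle\le\|p\|^2-2\langle p,\theta_n\rangle.$$

Hence $\{p_n\}$ is bounded, and each weak subsequential limit minimizes $\|w\|^2-2\langle w,\theta\rangle$ on $K$. So $p_n\rightharpoonup p$. The same inequality gives $\limsup\|p_n\|\le\|p\|$, and the Kadec–Klee property applies. ∎

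In particular, $\Pi_CJ^{-1}$ is continuous.

**Lemma 2.3.** *If $\phi(p,b_n)\to0$, then $b_n\to p$.*

*Proof.* We have $\|Jb_n\|\to\|p\|$ and $\langle p,Jb_n\rangle\to\|p\|^2$. Every weak subsequential limit $\xi$ of $\{Jb_n\}$ therefore satisfies $\|\xi\|\le\|p\|$ and $\langle p,\xi\rangle=\|p\|^2$, so $\xi=Jp$. The Kadec–Klee property of $E^*$ gives $Jb_n\to Jp$, and $J^{-1}$ is continuous. ∎

Consider a finite family of vectors with positive weights in a normed space. We call a member *$\delta$-central* if the members within distance $2\delta$ of it carry more than half of the total weight.

**Lemma 2.4.** *Suppose that the members within distance $\delta$ of a vector $g$ carry more than half of the weight. Then a $\delta$-central member exists, and every $\delta$-central member is within distance $3\delta$ of $g$.*

*Proof.* Each member within distance $\delta$ of $g$ is $\delta$-central. Two subfamilies that each carry more than half of the weight intersect, which gives the second assertion. ∎

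**Lemma 2.5.** *Let $Y_1,\dots,Y_M$ be martingale differences with $|Y_t|\le\omega$ and conditional second moments at most $\omega$. For $0<\kappa\le1$,*

$$\mathbb P\Big(\sum_tY_t\ge\kappa M\Big)\le\exp\Big(-\frac{\kappa^2M}{4\omega}\Big).$$

*Proof.* Put $\theta=\kappa/(2\omega)$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the conditional expectation of $e^{\theta Y_t}$ is at most $e^{\theta^2\omega}$. Markov's inequality bounds the probability by $\exp(-\theta\kappa M+\theta^2\omega M)$. ∎

## 3. Main results

We make the following assumptions on the problem.

**(A1)** $E$ is reflexive, $E$ and $E^*$ are strictly convex and have the Kadec–Klee property, and $C\subset E$ is nonempty, closed and convex.

**(A2)** $F:C\to E^*$ is pseudomonotone and norm continuous.

**(A3)** $S:C\to C$ is relatively weak nonexpansive, and $\Omega=VI(C,F)\cap Fix(S)\neq\emptyset$.

Put $\Gamma q=(Fq,JSq)$ and give $E^*\times E^*$ the maximum norm. Evaluations are numbered $t=1,2,\dots$. In each of them the method submits a point $q\in C$ and receives a pair in $E^*\times E^*$. A set $B\subset\mathbb N$ of evaluations is *faulty*, and this set is not disclosed to the method.

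**(A4)** If $t\notin B$, the answer is within distance $\delta_t$ of $\Gamma q$, where $\{\delta_t\}$ is a known nonincreasing sequence with limit $0$. If $t\in B$, the answer is arbitrary.

**(A5)** Each random choice of the method has its prescribed distribution conditionally on the whole past. The past of the choice made for evaluation $t$ includes the decision whether $t\in B$.

Condition (A5) covers every fixed set $B$, every random set independent of the method, and adversaries who react to all earlier events. The wrong value itself may depend on the submitted point. All other operations, including projections, are exact.

With natural logarithms, put

$$W_n=\lceil\log^3(n+1)\rceil,\qquad T_n=\sum_{i=1}^nW_i,\qquad m_n=\Big\lceil\frac n{\log(n+2)}\Big\rceil,\qquad\varepsilon_n=3\delta_{m_n},$$

$$\omega_{n,k}=3(n-k+1)\sum_{i=1}^n\frac1i\qquad(1\le k\le n).$$

For $w,q\in C$ and $g=(f,h)\in E^*\times E^*$, define

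$$\psi(w;q,g)=\max\big\{\langle w-q,f\rangle,\ 2\langle w,Jq-h\rangle+\|h\|^2-\|q\|^2\big\}.$$

This is the maximum of two continuous affine functions of $w$, and

$$\psi(w;q,\Gamma q)\le0\iff\langle w-q,Fq\rangle\le0\ \text{ and }\ \phi(w,Sq)\le\phi(w,q).\tag{3.1}$$

By (A2) and (A3), these inequalities hold for all $w\in\Omega$ and $q\in C$.

**Algorithm 3.1.** Choose $x_0\in C$ and $\lambda>0$, and put $u_0=y_0=z_0=x_0$. Round $n=1,2,\dots$ has four steps.

*Step 1.* Store $u_{n-1},y_{n-1},z_{n-1}$ as the three *entries of round $n$*. Entries are kept distinct even when their points coincide. Perform $W_n$ evaluations, each at a randomly chosen stored entry. Every entry of round $k\le n$ is chosen with probability $1/\omega_{n,k}$, and these probabilities sum to one. Attach the answer to the chosen entry, with weight $\omega_{n,k}$.

*Step 2.* For each stored entry $q$, consider the answers attached to it in rounds $m_n,\dots,n$. Let $g_n(q)=(f_n(q),h_n(q))$ be the first $\delta_{m_n}$-central one among them, or $0$ if there is none.

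*Step 3.* For $k\le n$, let $C_{n,k}$ be the set of $w\in C$ such that

$$\psi(w;q,g_n(q))\le\sqrt{\varepsilon_n}\,\big(1+\|q\|+\|h_n(q)\|\big)\tag{3.2}$$

for all entries $q$ of rounds $1,\dots,k$. With the convention $\Pi_\emptyset x_0=x_0$, put

$$x_n=\Pi_{C_{n,m_n}}x_0,\qquad u_n=\Pi_{C_{n,n}}x_0.$$

*Step 4.* Let $v_n$ be a stored entry nearest to $u_n$ in norm. Draw $\tau_n$ uniformly from $[0,1]$ and put

$$y_n=\Pi_CJ^{-1}\big(Ju_n-\lambda f_n(v_n)\big),\qquad z_n=u_n+\tau_n(y_n-u_n).$$

The output is $x_n$. The points $u_n,y_n,z_n$ only supply new entries. We call an entry $q$ *accurate at round $n$* if $\|g_n(q)-\Gamma q\|\le\varepsilon_n$.

**Theorem 3.1.** *Assume (A1)–(A5), and let $\lambda>0$ be arbitrary. With probability one, the following implication holds for Algorithm 3.1: if*

$$\limsup_{t\to\infty}\frac{|B\cap[1,t]|}{t}<\frac12,\tag{3.3}$$

*then $x_n\to\Pi_\Omega x_0$.*

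*Proof.* **Part 1. Concentration of the weights.** Put $s_t=1$ for $t\notin B$ and $s_t=-1$ for $t\in B$. Fix $n$ and an entry $q$ of round $k\le n$. Its *window* consists of all evaluations in rounds $j,\dots,n$, where $j=\max\{k,m_n\}$. Let $M$ be their number.

For an evaluation $t$ of round $i$ in the window, put $X_t=\omega_{i,k}$ if $q$ is chosen, and $X_t=0$ otherwise. The sum $\sum s_tX_t$ over the window is the weight of the non-faulty answers used for $q$ in Step 2, minus the weight of the faulty ones.

By (A5), the variables $Y_t=s_t(1-X_t)$ are martingale differences. They satisfy $|Y_t|\le\omega_{n,k}$, and their conditional second moments equal $\omega_{i,k}-1\le\omega_{n,k}$.

For $n$ larger than an absolute constant, we have $\sqrt n\le m_n\le n/2$ and $\sum_{i\le n}1/i\le2\log n$. The window then contains at least $(n-k+1)/2$ rounds, each with at least $(\log n)^3/8$ evaluations. Hence $M/\omega_{n,k}\ge(\log n)^2/96$.

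Let $\mathcal E_n$ be the event that

$$\sum s_tX_t>\sum s_t-(\log n)^{-1/4}M\tag{3.4}$$

for all $3n$ entries, each with its own window. By Lemma 2.5, for these $n$,

$$\mathbb P(\mathcal E_n\text{ fails})\le3n\exp\big(-(\log n)^{3/2}/384\big).\tag{3.5}$$

This bound decreases faster than any power of $n$. So, almost surely, $\mathcal E_n$ holds for all large $n$.

**Part 2. Rounds at which the entries are accurate.** Suppose that, for some $\rho\in[0,1/2)$ and some $t_0$,

$$|B\cap[1,t]|\le\rho t\qquad\forall t\ge t_0.\tag{3.6}$$

Put $\kappa=1/2-\rho$, $A_0=0$ and $A_n=\sum_{t\le T_n}(s_t-\kappa)$. Call $n\ge1$ a *record* if $A_n\ge A_i$ for all $0\le i<n$. We claim that there is $n_1=n_1(\rho,t_0)$ such that the following hold for $n\ge n_1$.

(a) The interval $(\kappa n/4,n]$ contains at least $\kappa n/2$ records.

(b) On $\mathcal E_n$, all entries of rounds $1,\dots,m_n$ are accurate at round $n$.

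(c) On $\mathcal E_n$, if $n$ is a record, all stored entries are accurate at round $n$.

Since $T_n/(nW_n)\to1$, condition (3.6) gives, for large $n$,

$$A_n\ge\kappa T_n\ge\tfrac34\kappa nW_n,\qquad A_i\le iW_n\quad(0\le i\le n).\tag{3.7}$$

Up to round $n$, the running maximum of $\{A_i\}$ increases only at records, and by at most $W_n$ each time. By (3.7), it increases by at least $\kappa nW_n/2$ between rounds $\lfloor\kappa n/4\rfloor$ and $n$. This proves (a).

Once $(\log n)^{-1/4}\le\kappa$, inequality (3.4) gives $\sum s_tX_t>A_n-A_{j-1}$. The right side is nonnegative if $n$ is a record. It is also nonnegative if $j=m_n$ and $n$ is large, by (3.7) and $m_n/n\to0$. In both cases the non-faulty answers carry more than half of the weight. They come from evaluations $t\ge m_n$, so they are within distance $\delta_{m_n}$ of $\Gamma q$. Lemma 2.4 gives (b) and (c).

For a fixed $\rho$, whether $n$ is a record is determined before $\tau_n$ is drawn. Apply the conditional Borel–Cantelli lemma for each rational $\rho$ and each open interval $I\subset[0,1]$ with rational endpoints. Almost surely, if there are infinitely many records, then $\tau_n\in I$ for infinitely many records $n$.

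Condition (3.3) implies (3.6) for some rational $\rho<1/2$ and some $t_0$. Outside a null set, it therefore implies the following property.

**(P)** For all large $n$, the entries of rounds $1,\dots,m_n$ are accurate at round $n$. Moreover, there is an infinite set $R$ of rounds at which all stored entries are accurate, and $\{\tau_n:n\in R\}$ is dense in $[0,1]$.

The rest of the proof is deterministic and uses nothing about Steps 1 and 2 except (P) and the list of entries.

**Part 3. Strong convergence.** Define

$$K=\{w\in C:\psi(w;q,\Gamma q)\le0\text{ for every entry }q\text{ ever stored}\}.$$

This set is closed and convex, and it contains $\Omega$. Put $p=\Pi_Kx_0$. If $q$ is accurate at round $n$, then

$$|\psi(w;q,g_n(q))-\psi(w;q,\Gamma q)|\le\varepsilon_n\big(2\|w\|+\|q\|+2\|h_n(q)\|+\varepsilon_n\big).\tag{3.8}$$

As soon as $\sqrt{\varepsilon_n}\,(2\|p\|+2+\varepsilon_n)\le1$, the point $p$ satisfies (3.2) for every accurate entry. Hence $p\in C_{n,m_n}$ for all large $n$, and $p\in C_{n,n}$ for all large $n\in R$.

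Let $w$ be the weak limit of a subsequence of $\{x_n\}$, and fix an entry $q$. For large $n$, this entry is accurate and occurs in the definition of $C_{n,m_n}$. In particular $h_n(q)\to JSq$. By (3.2) and (3.8), $\limsup\psi(x_n;q,\Gamma q)\le0$ along the subsequence. Thus $\psi(w;q,\Gamma q)\le0$, and so $w\in K$.

The same argument applies to $\{u_n\}_{n\in R}$. Lemma 2.2 now gives

$$x_n\to p,\qquad\text{and}\qquad u_n\to p\quad\text{along }R.$$

**Part 4. Identification of the limit.** All limits in $n$ are now taken along $R$. Each $u_n$ becomes an entry and $p\in K$, so $\phi(p,Su_n)\le\phi(p,u_n)\to0$. By Lemma 2.3, $Su_n\to p$. Hence $u_n-Su_n\to0$ and $p\in Fix(S)$.

Let $n'$ be the predecessor of $n$ in $R$. The point $u_{n'}$ is stored by round $n$, so $\|v_n-u_n\|\le\|u_{n'}-u_n\|\to0$. Since $v_n$ is accurate and $F$ is continuous, $f_n(v_n)\to Fp$. Consequently,

$$y_n\to y:=\Pi_CJ^{-1}(Jp-\lambda Fp).$$

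Fix $\tau\in(0,1)$ and take a subsequence of $R$ along which $\tau_n\to\tau$. Along it, $z_n\to p+\tau(y-p)$. Passing to the limit in $\langle p-z_n,Fz_n\rangle\le0$ and dividing by $\tau$, we get

$$\langle p-y,F(p+\tau(y-p))\rangle\le0.$$

Letting $\tau\to0$ gives $\langle p-y,Fp\rangle\le0$. By Lemma 2.1,

$$\langle p-y,Jp-Jy\rangle\le\lambda\langle p-y,Fp\rangle\le0.$$

Since $J$ is strictly monotone, $y=p$. Lemma 2.1 then shows that $p\in VI(C,F)$.

Thus $p\in\Omega\subset K$. As $p$ is the unique minimizer of $\phi(\cdot,x_0)$ on $K$, we conclude that $p=\Pi_\Omega x_0$. ∎

**Remark 3.1.** Property (P) can also be secured without randomization. Let $\{\tau_n\}$ be a fixed dense sequence in $[0,1]$.

(i) If all values are exact, evaluate each entry once and take $g_n(q)=\Gamma q$ and $\varepsilon_n=0$. This gives the conclusion of [1] under (A1)–(A3), with three evaluations per round.

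(ii) Suppose that (A4) and (3.3) hold, but the adversary may see each submitted point before deciding whether $t\in B$. In round $n$, evaluate each stored entry in one block of $n(t+1)$ consecutive evaluations, where $t$ is the number made before that block. Use only this block, with equal weights, in Step 2. By (3.6), the proportion of faults in a block is eventually at most $\rho(1+1/n)<1/2$. So (P) holds and $x_n\to\Pi_\Omega x_0$, although the number of evaluations grows faster than exponentially in $n$.

We now show that Algorithm 3.1 avoids this slowdown. Define the residual

$$r(q)=\|q-\Pi_CJ^{-1}(Jq-\lambda Fq)\|+\|q-Sq\|,$$

which vanishes exactly on $\Omega$. At round $n$, the method can estimate the residual of an entry by replacing $Fq$ and $Sq$ with $f_n(q)$ and $J^{-1}h_n(q)$. Let $\bar u_n$ be an entry of rounds $1,\dots,m_n$ with the smallest estimated residual.

**Theorem 3.2.** *Assume (A1)–(A5), (2.2) and (3.6), with $\delta_t=0$ for all $t$. Let $F$ be $L$-Lipschitz, and suppose that $\mu:=\lambda L/c_1<1$. Put $D=\phi(\Pi_\Omega x_0,x_0)$. There is $n_0$, depending only on $\rho$ and $t_0$, such that for every $n\ge n_0$, with probability at least $1-n^{-2}$,*

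$$r(\bar u_n)\le\frac{12}{1-\mu}\sqrt{\frac{D}{c_1(1-2\rho)\,m_n}}.$$

*In terms of the number $N=T_n$ of evaluations, this bound is $O(N^{-1/2}\log^2N)$. The method uses neither $\rho$ nor $t_0$.*

*Proof.* Here $\varepsilon_n=0$, so accurate values are exact. Let $a<b<c$ be rounds at which all stored entries are accurate. Then $C_{a,a}\supset C_{b,b}\supset C_{c,c}\supset\Omega$. Put $d_i=\phi(u_i,x_0)$. By Lemma 2.1,

$$0\le d_a\le d_b\le d_c\le D,\qquad\phi(u_b,u_a)\le d_b-d_a,\qquad\phi(u_c,u_b)\le d_c-d_b.$$

Let $\sigma=\sqrt{(d_c-d_a)/c_1}$. Since $u_a$ is stored by round $b$, inequality (2.2) gives $\|v_b-u_b\|\le\sigma$. Since $u_b$ and $y_b$ are stored by round $c$, (3.1) gives

$$\phi(u_c,Su_b)\le\phi(u_c,u_b)\le c_1\sigma^2,\qquad\langle u_c-y_b,Fy_b\rangle\le0.$$

The first of these implies $\|u_b-Su_b\|\le2\sigma$.

Put $\alpha=\|u_c-y_b\|$ and $\beta=\|y_b-u_b\|$. The second inequality, together with (2.1), (2.2) and Lemma 2.1, yields

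$$\begin{aligned}c_1(\alpha^2+\beta^2)&\le\phi(u_c,u_b)+2\langle u_c-y_b,Ju_b-Jy_b\rangle\\&\le c_1\sigma^2+2\lambda\langle u_c-y_b,Fv_b-Fy_b\rangle\\&\le c_1\sigma^2+2c_1\mu\alpha(\sigma+\beta).\end{aligned}$$

Hence $\beta^2\le\sigma^2+\mu^2(\sigma+\beta)^2$, and so $\beta\le(1+\mu)\sigma/(1-\mu)$.

By (2.2), $\langle y-y',Jy-Jy'\rangle\ge c_1\|y-y'\|^2$. With Lemma 2.1, this shows that $\Pi_CJ^{-1}$ is $(1/c_1)$-Lipschitz. Therefore $\|y_b-\Pi_CJ^{-1}(Ju_b-\lambda Fu_b)\|\le\mu\sigma$, and

$$r(u_b)\le\Big(\frac{1+\mu}{1-\mu}+\mu+2\Big)\sigma\le\frac{3\sigma}{1-\mu}.$$

Suppose that all stored entries are accurate at rounds $k_1<\dots<k_\ell$, where $\ell\ge3$. Over the consecutive triples, the differences $d_c-d_a$ sum to at most $2D$. Thus

$$\min_{1<i<\ell}r(u_{k_i})^2\le\frac{18D}{c_1(1-\mu)^2(\ell-2)}.\tag{3.9}$$

Take $n$ so large that $\kappa m_n/4\ge\max\{n_1,\sqrt n,2\}$. By (3.5), for large $n$, the events $\mathcal E_k$ hold for all $k\ge\sqrt n$ with probability at least $1-n^{-2}$. Assume that they do.

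By (a) and (c), inequality (3.9) applies to the records in $(\kappa m_n/4,m_n]$, with

$$\ell-2\ge\kappa m_n/4=(1-2\rho)m_n/8.$$

The points $u_{k_i}$ with $i<\ell$ are entries of rounds at most $m_n$. By (b), the estimated residuals of all entries of these rounds are exact at round $n$. So $r(\bar u_n)^2$ is at most the left side of (3.9), which gives the stated bound.

Finally, $T_n\sim n\log^3n$ and $m_n\sim n/\log n$, so $m_n\sim N/\log^4N$. ∎

In the last theorem, a *method* is any procedure that learns about $F$ and $S$ only through evaluations and outputs a point after each evaluation.

**Theorem 3.3.**

*(i) Let $E=\mathbb R$, $C=[-1,1]$ and $S=I$. For every randomized method there are a constant mapping $F$, a fixed set $B$ of density $1/2$, and answers exact outside $B$, such that the outputs converge to a point of $\Omega$ with probability at most $1/2$.*

*(ii) In the same setting, with $B=\emptyset$, no randomized method that is not given $\{\delta_t\}$ converges almost surely to a point of $\Omega$ for all constant mappings $F$ and all error sequences tending to zero.*

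*(iii) Let $E=C=\ell^2$, $x_0=0$, $F=0$, $0<\rho<1/2$ and $N\ge1$. For every deterministic method there are a relatively weak nonexpansive mapping $S$ whose only fixed point has norm $\sqrt2$, a set $B$ satisfying (3.6) with $t_0=1$, and answers exact outside $B$, such that the output $x$ after $N$ evaluations satisfies*

$$\|x-Sx\|\ge\frac{\rho}{3\sqrt{1+\log_2N}}.$$

*Proof.* (i) Report the value $(-1)^t$ for $F$ at evaluation $t$. For each of the mappings $F\equiv1$ and $F\equiv-1$, the wrong answers have density $1/2$. The outputs have the same distribution in both cases, while the solution sets are $\{-1\}$ and $\{1\}$.

(ii) Suppose that such a method exists. We construct $0=N_0<N_1<\cdots$ and report the value $(-1)^j/j$ for $F$ when $N_{j-1}<t\le N_j$.

If this value were reported for all $t>N_{j-1}$, the errors for the mapping $F\equiv(-1)^j/j$ would eventually vanish. The outputs would then converge almost surely to $(-1)^{j+1}$. So we can choose $N_j$ such that the output after $N_j$ evaluations is within $1/2$ of $(-1)^{j+1}$ with probability at least $1-2^{-j}$.

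For $F\equiv0$, the errors of the resulting answers tend to zero. By the Borel–Cantelli lemma, however, the outputs diverge almost surely. This is a contradiction.

(iii) Put $d=\lceil2/\rho\rceil\le3/\rho$, $k=1+\lfloor\log_2N\rfloor$ and $\gamma=1/(d\sqrt k)$. Take orthonormal vectors $e_{b,i}$ for $0\le b<k$ and $1\le i\le d$, and let

$$a_{b,i}=e_{b,i}-\frac1d\sum_{j=1}^de_{b,j}.$$

Then $\sum_ia_{b,i}=0$ and $1/2\le\|a_{b,i}\|^2\le1$.

We define $S$ gradually while answering the method. Stage $b$ consists of the evaluations $t\le N$ with $2^b\le t<2^{b+1}$. Suppose that $q$ is submitted in stage $b$. If $Sq$ was defined in an earlier stage, report it. Otherwise, let $i$ be the least index with $\langle q,a_{b,i}\rangle\ge0$, report $q-2\gamma a_{b,i}$, and give this evaluation the label $i$.

At the end of the stage, choose a label $i_b$ used at most $2^b/d$ times in it, and put the evaluations of the stage with that label in $B$. For its other labelled evaluations, define $Sq$ to be the reported value. This is consistent, because the label depends only on $b$ and $q$. For $t$ in stage $b$,

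$$|B\cap[1,t]|\le2^{b+1}/d\le\rho t.$$

There are no faults after evaluation $N$, so (3.6) holds for all $t\ge1$.

Let $Q$ be the finite set on which $S$ has been defined. Choose a unit vector $e$ orthogonal to all $e_{b,i}$, to all submitted points and to the output $x$. Put

$$x^*=e+\frac1{\sqrt k}\sum_{b=0}^{k-1}e_{b,i_b},\qquad Sq=x^*\quad\text{for }q\notin Q.$$

Then $\|x^*\|=\sqrt2$ and $x^*\notin Q$.

For $q\in Q$ we have $Sq=q-2\gamma a_{b,i}$ with $i\ne i_b$. Since $\langle x^*,a_{b,i}\rangle=-\gamma$ and $\langle q,a_{b,i}\rangle\ge0$,

$$\|Sq-x^*\|^2\le\|q-x^*\|^2-4\gamma^2+4\gamma^2\|a_{b,i}\|^2\le\|q-x^*\|^2,\qquad\|q-Sq\|\ge\gamma.$$

Thus $Fix(S)=\{x^*\}$, and $S$ does not increase the distance to $x^*$. If $q_n-Sq_n\to0$, then $q_n\notin Q$ for large $n$, so $q_n\to x^*$. Hence $S$ is relatively weak nonexpansive.

Finally, either $x\in Q$ or $\|x-Sx\|=\|x-x^*\|\ge1$. In both cases $\|x-Sx\|\ge\gamma$. ∎

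**Remark 3.2.** The order $(\log N)^{-1/2}$ in (iii) is attained under the hypotheses of Theorem 3.2, if $t_0=1$ and $\rho$ is known. After $t$ evaluations, evaluate the next new entry $\ell$ times, where $\ell$ is the least integer with $\ell>2\rho(t+\ell)$, and keep the majority answer. This answer is exact, and $t+\ell\le t/(1-2\rho)+1$. So $N$ evaluations complete a number of rounds of order $\log N$, and (3.9) applies with any fixed choice of $\{\tau_n\}$.

## 4. Conclusions

Under the evaluation model (A4)–(A5), the strong convergence obtained in [1] can be kept, almost surely, when any proportion below one half of the operator values is arbitrarily wrong. The proportion one half cannot be allowed. In the Lipschitz, 2-uniformly convex setting with exact non-faulty values, random re-evaluation loses only a logarithmic factor against the fault-free bound $O(N^{-1/2})$ given by (3.9). The best deterministic order is $(\log N)^{-1/2}$.

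We do not claim that the logarithmic factor is optimal. The lower bound in Theorem 3.3(iii) uses the mapping $S$, and we do not know whether it persists for a pseudomonotone variational inequality alone.
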